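\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\def\R{\mathbb{R}}
\def\Prob{\mathbb{P}}
\def\Exp{\mathbb{E}}
\def\one{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of sparse recovery\\ from samples taken along a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Magnetic Resonance Imaging (MRI), measurements are collected along trajectories and cannot be drawn independently. Chauffert, Ciuciu, Weiss and Gamboa modelled such trajectories by reversible Markov chains, and bounded the number of samples that allows $\ell_1$ minimization to recover all sparse signals. Their argument rests on Lezaud's concentration inequality, hence on the perturbation theory of operators. In this paper, we give a short proof that quotes neither a concentration inequality nor a recovery criterion. Recovery is reduced to the positivity of finitely many sums along the chain. Each sum is handled by completing a square and comparing an arithmetic mean with a geometric mean. The proof reaches the stated constant, and replaces the squared coherence parameter $L^2$ by $L$.
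\end{abstract}

\section{Introduction}

Compressed sensing reconstructs a sparse signal from its inner products with a few rows of an orthogonal matrix $A$. In MRI, these rows correspond to locations in the Fourier domain~\cite{Lustig07}. The classical theory selects them independently~\cite{Rauhut10}, whereas a scanner has to move from one location to a nearby one. Chauffert, Ciuciu, Weiss and Gamboa~\cite{CCWG13} therefore proposed to select the rows along a Markov chain. With the notation fixed below, their main result is the following (see also~\cite[Prop.~3.1]{CCKW14}).

\begin{thm}[{\cite[Prop.~2]{CCWG13}}]
\label{thm:main}
Suppose that
\begin{equation}
\label{eq:original}
m \geq \frac{12L^2}{\epsilon(P)}\, s^2 \log(2n^2/\eta).
\end{equation}
Then, with probability at least $1-\eta$, every $s$-sparse $x\in\R^n$ is the unique solution of
\begin{equation}
\label{eq:minL1}
\underset{A_m y=A_m x}{\operatorname{argmin}}\ \|y\|_1 .
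\end{equation}
\end{thm}

The argument of~\cite{CCWG13} shows that each entry of an empirical Gram matrix lies within $1/(2s)$ of its mean, and then applies a criterion of Juditsky and Nemirovski~\cite{JN11}. The difficulty is contained in Lezaud's inequality~\cite{Lezaud98}, which is proved by expanding a perturbed eigenvalue in a power series. More elementary proofs of comparable inequalities are now available~\cite{LP04,HL24,Kachaiev26,Zhu26}. Each of them estimates a moment generating function and then tunes its parameter.

We avoid this step by asking only for the \emph{sign} of certain sums $\sum_l g(X_l)$, and by weighting the chain with an \emph{affine} function of $g$ in place of an exponential. The spectral estimate then amounts to completing a square. The whole proof consists of Lemma~\ref{lem:signs}, Lemma~\ref{lem:chain} and a union bound. Section~\ref{sec:discussion} compares it with earlier arguments and identifies the ideas it borrows from them.

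\subsection*{Notation}

Let $n\geq2$ and $s\geq1$ be integers, and let $0<\eta<1$. A vector is $s$-sparse when its support has size at most $s$. The matrix $A\in\R^{n\times n}$ is orthogonal, with rows $a_i^T$ and entries $a_{ij}$. Given a positive probability vector $\pi$, put
\begin{equation*}
L=\max_i \frac{\|a_i\|_\infty^2}{\pi_i},\qquad \Theta_i=\frac{a_ia_i^T}{\pi_i}.
\end{equation*}
Then $L\geq\sum_i a_{i1}^2=1$. The setting of~\cite{CCWG13} is $\pi_i\propto\|a_i\|_\infty^2$, for which $L=\sum_i\|a_i\|_\infty^2$.

The sequence $X_1,\dots,X_m$ is a Markov chain on $\{1,\dots,n\}$ started from $\pi$. Its transition matrix $P$ is irreducible and reversible with respect to $\pi$. The spectral gap $\epsilon=\epsilon(P)\in(0,2]$ is one minus the second largest eigenvalue of $P$. The matrix $A_m$ has rows $a_{X_1}^T,\dots,a_{X_m}^T$, and $W_m=\frac1m\sum_{l=1}^m\Theta_{X_l}$.

For real functions on $\{1,\dots,n\}$, write $\pi(u)=\sum_i\pi_iu(i)$, $\langle u,v\rangle=\pi(uv)$ and $\|u\|^2=\pi(u^2)$. Reversibility means that $P$ is self-adjoint for this inner product. Hence, if $u=c+v$ with $c$ constant and $\pi(v)=0$,
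\begin{equation}
\label{eq:gap}
\langle u,Pu\rangle=c^2+\langle v,Pv\rangle\leq\|u\|^2-\epsilon\|v\|^2 .
\end{equation}

\section{Theoretical result}

\subsection{Deterministic sampling}

We start with a condition that applies to any choice of rows. Let $k=\min(2s,n)$. A \emph{test} is a pair $(j,z)$, where $z\in\{-1,0,1\}^n$ has exactly $k$ non-zero entries and $z_j=1$. Since $2^{k-1}\leq 2(k-1)!$, the number of tests is
\begin{equation}
\label{eq:count}
n\binom{n-1}{k-1}2^{k-1}\leq 2n^{2s}.
\end{equation}

\begin{lemma}
\label{lem:signs}
If $(W_mz)_j>0$ for every test $(j,z)$, then every $s$-sparse $x$ is the unique solution of~\eqref{eq:minL1}.
\end{lemma}

\begin{proof}
Suppose that $x$ has support $S$ with $|S|\leq s$, and that $\|x+h\|_1\leq\|x\|_1$ for some non-zero $h\in\ker A_m$. The triangle inequality gives $\|h_{S^c}\|_1\leq\|h_S\|_1$, and so $\|h\|_1\leq k\|h\|_\infty$. Rescale $h$ so that $h_j=\|h\|_\infty=1$ for some $j$.

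Let $r$ be the $j$th row of $W_m$, and let $J$ index the $k-1$ largest of the numbers $|r_b|$, $b\neq j$. The numbers $|h_b|$, $b\neq j$, lie in $[0,1]$ and sum to at most $k-1$. As $W_mh=0$,
\begin{equation*}
0=r_j+\sum_{b\neq j}r_bh_b\geq r_j-\sum_{b\in J}|r_b| .
\end{equation*}
The right-hand side equals $(W_mz)_j$ for a test with $z$ supported on $J\cup\{j\}$, which is a contradiction.
\end{proof}

\subsection{Markovian sampling}

Each quantity $(W_mz)_j$ is an average along the chain. The next lemma bounds the probability that such an average has the wrong sign.

\begin{lemma}
\label{lem:chain}
Let $B>1$, and let $g$ satisfy $\pi(g)=1$, $g\geq-B$ and $\pi(g^2)\leq B$. Put $\delta=\epsilon/(6B)$. If $m\delta\geq2$, then
\begin{equation*}
\Prob\Bigl(\sum_{l=1}^m g(X_l)\leq0\Bigr)\leq e^{-m\delta}.
\end{equation*}
\end{lemma}

\begin{proof}
Consider the weight
\begin{equation*}
w=1+\delta(2g-1),
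\end{equation*}
which is positive because $\delta(2B+1)<\epsilon/2\leq1$. Write an arbitrary function as $u=c+v$, with $c$ constant and $\pi(v)=0$. By Cauchy--Schwarz, $\langle g,v\rangle^2=\langle g-1,v\rangle^2\leq(B-1)\|v\|^2$. Completing the square in $c$ gives
\begin{align*}
\pi\bigl((2g-1)u^2\bigr)&=c^2+4c\langle g,v\rangle+\pi\bigl((2g-1)v^2\bigr)\\
&\geq-4\langle g,v\rangle^2-(2B+1)\|v\|^2\\
&\geq-6B\|v\|^2 .
\end{align*}
Together with~\eqref{eq:gap}, this yields
\begin{equation}
\label{eq:domination}
\langle u,wu\rangle\geq\|u\|^2-\epsilon\|v\|^2\geq\langle u,Pu\rangle .
\end{equation}

Let $D=\operatorname{diag}(w)$ and $T=D^{-1/2}PD^{-1/2}$. The entries of $T$ are non-negative, so~\eqref{eq:domination} gives $|\langle u,Tu\rangle|\leq\langle|u|,T|u|\rangle\leq\|u\|^2$ for all $u$. Being self-adjoint, $T$ has norm at most $1$. By the Markov property, $P\one=\one$ and $\pi P=\pi$,
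\begin{align*}
\Exp\prod_{l=1}^m\frac1{w(X_l)}&=\langle\one,P(D^{-1}P)^m\one\rangle\\
&=\langle\sqrt w,T^{m+1}\sqrt w\rangle\leq\pi(w)=1+\delta .
\end{align*}

If $\sum_l g(X_l)\leq0$, the numbers $w(X_l)$ have arithmetic mean at most $1-\delta$, so their product is at most $(1-\delta)^m$. By Markov's inequality, this has probability at most
\begin{equation*}
(1+\delta)(1-\delta)^m\leq e^{\delta-m\delta-m\delta^2/2}\leq e^{-m\delta}.\qedhere
\end{equation*}
\end{proof}

The two lemmas give a bound on the number of measurements.

\begin{prop}
\label{prop:main}
The conclusion of Theorem~\ref{thm:main} holds as soon as
\begin{equation}
\label{eq:new}
m\geq\frac{12L}{\epsilon(P)}\,s\log(2n^{2s}/\eta).
\end{equation}
\end{prop}

\begin{proof}
Fix a test $(j,z)$ and let $g(i)=(\Theta_iz)_j=a_{ij}\,a_i^Tz/\pi_i$, so that $(W_mz)_j=\frac1m\sum_l g(X_l)$. Since $A$ is orthogonal,
\begin{align*}
\pi(g)&=(A^TAz)_j=1,\\
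|g|&\leq L\|z\|_1\leq2sL,\\
\pi(g^2)&=\sum_i\frac{a_{ij}^2}{\pi_i}(a_i^Tz)^2\leq L\|Az\|_2^2\leq2sL .
\end{align*}
Take $B=2sL$ in Lemma~\ref{lem:chain}. Condition~\eqref{eq:new} reads $m\delta\geq\log(2n^{2s}/\eta)$, and in particular $m\delta\geq\log8>2$. Hence $(W_mz)_j\leq0$ with probability at most $\eta/(2n^{2s})$. A union bound over the tests counted in~\eqref{eq:count} and Lemma~\ref{lem:signs} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $L\geq1$ and $(2n^2/\eta)^s\geq2n^{2s}/\eta$, so~\eqref{eq:original} implies~\eqref{eq:new}.
\end{proof}

The next two remarks are not needed for Theorem~\ref{thm:main}. They treat the other two settings considered in~\cite{CCWG13}.

\begin{remark}[Complex case]
Let $A$ be unitary with rows $a_i^*$, and put $\Theta_i=a_ia_i^*/\pi_i$ and $g(i)=\operatorname{Re}(\Theta_iz)_j$. For real signals, the proof applies to $\operatorname{Re}W_m$ with the same constants. For complex signals, view the normalized vector $h$ of Lemma~\ref{lem:signs} in $\R^{2n}$. Its coordinates lie in $[-1,1]$, and their absolute values sum to at most $2\sqrt2\,s\leq3s$. The same argument, applied to the linear form $\operatorname{Re}(W_mh)_j$, leads to at most $2(2n)^{3s}$ tests, for which $B=3sL$ is admissible. So $m\geq18Ls\log(2(2n)^{3s}/\eta)/\epsilon(P)$ suffices.
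\end{remark}

\begin{remark}[Independent sampling]
For independent draws, \cite[Prop.~1]{CCWG13} states the condition $m\geq5L^2s^2\log(2n^2/\eta)$. Smaller tests give this constant as well. Let $\lambda=2-1/s$. In Lemma~\ref{lem:signs}, the numbers $|h_b|/\lambda$, $b\neq j$, lie in $[0,1]$ and sum to at most $s$. We may therefore use the pairs $(j,z)$ in which $z_j=1$, $\min(s,n-1)$ other entries equal $\pm\lambda$, and the rest vanish. There are at most $2n^{s+1}$ of them. The centered variable $1-g(X_l)$ is at most $M=2sL$, and its variance is at most $L(1+s\lambda^2)-1\leq\sigma^2$, where $\sigma^2=L^2s\lambda^2$. For independent centered variables with these two bounds, Bernstein's inequality says that a sum of $m$ terms reaches $m$ with probability at most $\exp(-m/(2\sigma^2+2M/3))$. Here
\begin{equation*}
2\sigma^2+\frac{2M}3\leq L^2\Bigl(\frac{28s}3-8+\frac2s\Bigr)\leq\frac{10L^2s^2}{s+1}.
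\end{equation*}
Recovery thus fails with probability at most $2n^{s+1}\bigl(\eta/(2n^2)\bigr)^{(s+1)/2}\leq\eta$.
\end{remark}

\section{Comparison and discussion}
\label{sec:discussion}

Several ingredients of the proof are known. Lemma~\ref{lem:signs} opens with the usual null space argument~\cite{Rauhut10}. Its hypothesis says that the $k\times k$ principal submatrices of $W_m$ are strictly diagonally dominant, which is a variant of Tropp's cumulative coherence condition~\cite{Tropp04}. Passing from $\ell_1$ and $\ell_\infty$ bounds to sparse vectors is also the idea of the polytope lemma of Cai and Zhang~\cite{CZ14}.

Lemma~\ref{lem:chain} is a bound of Bernstein type, and we claim no novelty for its form. Controlling a product along the chain by the norm of a weighted transition matrix is standard~\cite{Gillman98,Lezaud98,LP04}. The splitting $u=c+v$ inside the quadratic form is the one used by Gao, Guillin and Wu~\cite[Sec.~2.1]{GGW10} to reprove Lezaud's inequality in continuous time, and theirs is the closest earlier argument. In continuous time the observable enters the operator linearly. In discrete time the usual weight $e^{\theta g}$ destroys this linearity. The affine weight restores it, and the inequality of arithmetic and geometric means leads back from the product to the sum. We are not aware of an earlier use of this shortcut for Markov chains.

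The shortest alternative we know is to keep the outline of~\cite{CCWG13} and to replace Lezaud's inequality by the Hoeffding inequality as proved by Kachaiev~\cite{Kachaiev26}, which is stated for the absolute spectral gap. That proof needs a comparison with a rank-one perturbation of a diagonal operator, a resolvent criterion, a separate check that the resolvent is positive, a convexity reduction to two points, and Hoeffding's lemma. The computation leading to~\eqref{eq:domination} takes the place of all these steps. The proofs of Huang and Li~\cite{HL24} and of Zhu~\cite{Zhu26} use, respectively, a recursion on the moment generating function and resolvent estimates. These three works also cover non-reversible chains, which Theorem~\ref{thm:main} does not require.

The choice of tests matters for the constant. The entrywise bound of~\cite[Lemma~2]{CCWG13} has exponent $mt^2\epsilon/(12L^2)$. At the required precision $t=1/(2s)$, it gives $48$ where~\eqref{eq:original} has $12$. For $\epsilon\leq1$, the sharp Hoeffding inequality~\cite{LP04} has exponent $\frac{\epsilon}{2-\epsilon}\,mt^2/(2L^2)$ for entries in $[-L,L]$. It gives $8(2-\epsilon)$, which still exceeds $12$ when $\epsilon<1/2$. Testing $2s$ entries of a row at once lets the orthogonality of $A$ control the second moment, and this yields the constant as stated.

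\section{Conclusion}

We have proved the recovery guarantee of~\cite{CCWG13} directly from the definition of the spectral gap. Besides the spectral theorem for symmetric matrices, the proof uses only the Cauchy--Schwarz, arithmetic--geometric mean and Markov inequalities. It improves the factor $L^2$ to $L$, and the term $s^2\log(1/\eta)$ to $s\log(1/\eta)$. The term $s^2\log n$ and the factor $1/\epsilon(P)$ are unchanged.

\end{document}
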